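# The largest and the typical distance between two eigenbases: The real symmetric case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The eigenvectors of a real symmetric $n\times n$ matrix with distinct eigenvalues are determined only up to order and sign. The centroid approach to joint approximate diagonalisation therefore compares two eigenbases by the shortest rotation taking one to a signed permutation of the other. This paper asks how long that rotation can be. The largest possible length is shown to be $\pi\sqrt{n/6}-\Theta(\sqrt{\log n})$ as $n\to\infty$. For independent uniformly distributed bases, the coefficient of $\sqrt{\log n}$ converges in probability to $\sqrt{12\zeta(3)}/\pi\approx1.209$. Random bases are not extremal: others are constructed for which the coefficient is asymptotically at most $\sqrt{12(\zeta(3)-1)}/\pi\approx0.496$.

*Keywords:* Eigendecomposition; Joint diagonalisation; Signed permutations; Covering radius; Random matrices

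## 1. Introduction

Given several symmetric matrices, Manton [1] defines their joint approximate diagonaliser as the centroid of their eigenbases with respect to the distance

$$d(X,Y)=\min_{Q\in\mathcal G_n}d_{\mathcal{SO}_n}(X,YQ),\qquad d_{\mathcal{SO}_n}(X,Y)=\frac1{\sqrt2}\|\log(X^TY)\|. \tag{1}$$

Here $X,Y\in\mathcal{SO}_n$, the norm is the Frobenius norm, and $\mathcal G_n$ is the group of the $2^{n-1}n!$ signed permutation matrices with unit determinant. The same distance is used in [1] to report estimation errors. Interpreting such an error requires two reference values, the error of the worst possible estimate and that of a random guess. This paper studies both for large $n$.

When $n=3$, (1) is the disorientation angle of two cubes, whose distribution and maximum (about $62.8^\circ$) are classical [2]. Expected distances on related quotients of $\mathcal{SO}_3$ are computed in [3]. For general $n$, the effect of sign changes on $d_{\mathcal{SO}_n}$ is studied in [4], and fundamental domains and injectivity radii of flag manifolds in [5]. If the bases are complex and ordered, and arbitrary phases replace the signs, the largest distance is $\pi\sqrt{(n^2-1)/(6n)}$ [5,6]. Signs which make the Cayley transform small are found in [7,8]. Neither the largest nor the typical value of (1) appears to have been determined in high dimensions.

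The main result is that reordering and changing signs always brings two bases closer than $\pi\sqrt{n/6}$ by a multiple of $\sqrt{\log n}$, and that this order is best possible. Nothing of the kind holds for the chordal distance $\|X-YQ\|$. If $X^TY$ is a normalised Hadamard matrix then $|\operatorname{tr}(X^TYQ)|\le\sqrt n$, so all chordal distances equal $\sqrt{2n}+O(1)$. The improvement must therefore come from the nonlinear part of the matrix logarithm.

Several known ideas are used. Signs are chosen during Gaussian elimination in [8]; here permutations are chosen too, guided by a Riesz product. For random bases, Stein's method for traces of powers [9,10] is combined with the interpolation proof of Gaussian comparison inequalities [11,12], which leads to the Gaussian assignment problem [13].

## 2. The distance between eigenbases

**Definition 1.** The largest distance between eigenbases is $d_n=\max_{X,Y\in\mathcal{SO}_n}d(X,Y)$.

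Equivalently, $d_n$ is the diameter of $\mathcal{SO}_n/\mathcal G_n$, or the covering radius of $\mathcal G_n$ in $\mathcal{SO}_n$. Below, $\zeta(3)=\sum_{k\ge1}k^{-3}$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, as $n\to\infty$,*

$$c\le\frac{\pi\sqrt{n/6}-d_n}{\sqrt{\log n}}\le\frac{\sqrt{12(\zeta(3)-1)}}{\pi}+o(1).$$

**Theorem 3.** *Let $X,Y$ be independent and Haar distributed on $\mathcal{SO}_n$, and let $Q^*$ minimise the chordal distance $\|X-YQ\|$ over $\mathcal G_n$. Then, in probability as $n\to\infty$,*

$$\frac{\pi\sqrt{n/6}-d(X,Y)}{\sqrt{\log n}}\to\frac{\sqrt{12\zeta(3)}}{\pi},\qquad \frac{\pi\sqrt{n/6}-d_{\mathcal{SO}_n}(X,YQ^*)}{\sqrt{\log n}}\to\frac{\sqrt{12}}{\pi}.$$

In particular, replacing the exhaustive search in [1] by chordal matching selects a suboptimal alignment of two random bases with probability tending to one.

### 2.1. A determinantal formula

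Write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $p_k(U)=\operatorname{tr}U^k$ and $\lambda=\sqrt{n\log n}$. The operator norm is $\|\cdot\|_{\rm op}$, and $n$ is assumed large throughout. For $U\in\mathcal{SO}_n$ define

$$F(U)=\int_0^1\log\det(I+rU)\,\frac{dr}r=\sum_{k\ge1}\frac{(-1)^{k-1}}{k^2}p_k(U),\qquad M(U)=\max_{Q\in\mathcal G_n}F(UQ). \tag{2}$$

An eigenvalue $e^{i\theta}$ with $|\theta|\le\pi$ contributes $\sum_k(-1)^{k-1}k^{-2}\cos k\theta=\pi^2/12-\theta^2/4$ to $F$. Hence

$$d_{\mathcal{SO}_n}(I,U)^2=\frac{\pi^2n}6-2F(U),\qquad d(X,Y)^2=\frac{\pi^2n}6-2M(X^TY). \tag{3}$$

A value $(a+o(1))\sqrt2\lambda$ of $F$ or $M$ thus corresponds to the distance

$$\pi\sqrt{n/6}-(a+o(1))\frac{\sqrt{12\log n}}{\pi}. \tag{4}$$

Section 3 uses the integral in (2), and Section 4 uses the series.

## 3. Aligning an arbitrary pair of eigenbases

By (4), the first inequality in Theorem 2 follows from the next result.

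**Proposition 4.** *There is an absolute constant $c>0$ such that $M(X)\ge c\lambda$ for all sufficiently large $n$ and all $X\in\mathcal{SO}_n$.*

The matrix $Q$ is built one entry at a time. If $X$ has many large entries, these are matched greedily. Otherwise, a small part of $Q$ is first chosen at random. This creates unusually large entries in a Schur complement, which are then matched.

### 3.1. Pivoting

A *state* consists of equally many free rows and free columns, together with an $n\times n$ matrix function $W=W(r)$, $0<r<1$. A position $(i,j)$ is *free* if row $i$ and column $j$ are both free, and $W$ vanishes at all other positions. Initially every position is free and $W=rX$.

Let $S^{ij}$ agree with $W$ in row $i$ and column $j$ and vanish elsewhere. Let $D^{ij}$ vanish in row $i$ and column $j$ and have entries $D^{ij}_{kl}=W_{kj}W_{il}$ elsewhere. The *pivot* $(i,j,s)$, where $(i,j)$ is free and $s=\pm1$, sets $Q_{ji}=s$, removes row $i$ and column $j$ from the free ones, and replaces $W$ by

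$$W'=W-S^{ij}-\frac{s}{1+sW_{ij}}D^{ij}. \tag{5}$$

For any signed permutation matrix with $Q_{ji}=s$, taking the Schur complement of the $(i,i)$ entry gives $\det(I+WQ)=(1+sW_{ij})\det(I+W'Q)$. After $n$ pivots $W=0$, so $F(XQ)$ is the sum of the *gains* $\int_0^1\log(1+sW_{ij})\,dr/r$ of the pivots. Define

$$\bar W=\int_0^1W\,\frac{dr}r,\qquad \ell_{ij}=-\int_0^1\log(1-W_{ij}^2)\,\frac{dr}r\ge0.$$

**Lemma 5.** *After $t<n$ pivots the following hold.*

*(a) $\|W\|_{\rm op}\le r$ and $\|W-rX\|^2\le12tr^2$.*

*(b) The gain of $(i,j,s)$ is at least $s\bar W_{ij}-\ell_{ij}$, and $\sum_j\ell_{ij}\le\pi^2/12<1$ for each $i$.*

*(c) $Q$ can be completed to an element of $\mathcal G_n$ with further gain at least $-\log n-2$.*

*(d) $\|D^{ij}\|\le r^2(1-W_{ij}^2)$, and for every matrix $G$,*

$$\sum_{i,j}\frac{|\langle G,D^{ij}\rangle|}{1-|W_{ij}|}\le16nr^2\|G\|.$$

**Proof.** (a) Assume $\|W\|_{\rm op}\le r$. Given $x$ with $x_j=0$, put $u=-s(Wx)_i/(1+sW_{ij})$. Then $W(x+ue_j)=W'x-sue_i$, so $\|W'x\|^2+u^2\le r^2(\|x\|^2+u^2)$. Thus $\|W'\|_{\rm op}\le r$. Each pivot changes $W$ by a matrix of rank at most three, so $W-rX$ has rank at most $3t$ and operator norm at most $2r$.

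(b) Use $\log(1+x)\ge x+\log(1-x^2)$ and $\prod_j(1-W_{ij}^2)\ge1-\sum_jW_{ij}^2\ge1-r^2$.

(c) While $m\ge2$ rows are free, (b) provides a pivot with gain at least $-1/m$. Choose the last sign to make $\det Q=1$. Its gain is at least $\int_0^1\log(1-r)\,dr/r>-2$.

(d) Rows and columns of $W$ have norm at most $r$, so $\|D^{ij}\|\le r^2-W_{ij}^2\le r^2(1-W_{ij}^2)$. Next,

$$\langle G,D^{ij}\rangle=(WG^TW)_{ij}-W_{ij}\sum_lG_{il}W_{il}-W_{ij}\sum_kG_{kj}W_{kj}+G_{ij}W_{ij}^2.$$

As a matrix indexed by $(i,j)$, each of the four terms has Frobenius norm at most $r^2\|G\|$. By Cauchy–Schwarz, positions with $|W_{ij}|\le1/2$ contribute at most $8nr^2\|G\|$ to the sum. There are at most $4n$ other positions, each contributing at most $2r^2\|G\|$. □

A pivot disturbs the entries on which later pivots rely. The disturbance is negligible if the pivots are drawn from a well spread distribution.

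**Lemma 6.** *Let $W$ be any state. Let $\mu$ be a non-negative matrix with entries at most $n^{-7/4}$ and with row and column sums at most $1/n$. Then some sequence of at most $\lceil n/4\rceil$ pivots has total gain at least*

$$\frac n8\sum_{k,l}\mu_{kl}|\bar W_{kl}|-O(n^{3/8}).$$

**Proof.** It may be assumed $\mu$ is supported on free positions. Fix signs $\sigma_{kl}$ with $\sigma_{kl}\bar W_{kl}=|\bar W_{kl}|$. Make $\lceil n/4\rceil$ independent draws, each giving $(i,j)$ with probability $\mu_{ij}$ and nothing with the remaining probability. Call a position *untouched* if no draw so far lies in its row or column. When a previously untouched $(i,j)$ is drawn, perform the pivot $(i,j,\sigma_{ij})$. Let $W^{(t)}$ be the state after $t$ draws.

A draw misses both row $k$ and column $l$ with probability $q_{kl}\ge1-2/n$. Fix $u<n/4$ and, for $0\le t\le u$, define

$$G^{(t)}_{kl}=\mu_{kl}\,\sigma_{kl}\,q_{kl}^{\,u-t}\,\mathbf 1\{(k,l)\text{ is untouched after }t\text{ draws}\}.$$

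By Lemma 5(b), the expected gain from draw $u+1$ is at least $\mathbb E\langle G^{(u)},\bar W^{(u)}\rangle-n^{-3/4}$. Since $G^{(t)}$ is a martingale,

$$\mathbb E\langle G^{(t+1)},\bar W^{(t+1)}\rangle-\mathbb E\langle G^{(t)},\bar W^{(t)}\rangle=\mathbb E\langle G^{(t+1)},\bar W^{(t+1)}-\bar W^{(t)}\rangle. \tag{6}$$

Let $\tilde G_{kl}=G^{(t)}_{kl}/q_{kl}$. This matrix is determined by the first $t$ draws, and $\|\tilde G\|\le\|\mu\|\le n^{-7/8}$. If draw $t+1$ produces the pivot $(i,j,s)$, then $G^{(t+1)}$ vanishes in row $i$ and column $j$ and equals $\tilde G$ elsewhere. By (5),

$$\langle G^{(t+1)},W^{(t+1)}-W^{(t)}\rangle=-\frac{s\langle\tilde G,D^{ij}\rangle}{1+sW^{(t)}_{ij}}.$$

Lemma 5(d) now bounds the modulus of (6) by $n^{-7/4}\cdot8n\cdot n^{-7/8}=8n^{-13/8}$. Finally, $q_{kl}^u\ge1/2$, so $\langle G^{(0)},\bar W\rangle\ge\frac12\sum\mu_{kl}|\bar W_{kl}|$. Summing over $t$ and $u$ proves the bound for the expected total gain, and hence for some outcome. □

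### 3.2. Proof of Proposition 4

Put $\varepsilon=10^{-8}$ and $T=\lfloor\varepsilon n\rfloor$. Write $X=V+Y$, where $V$ retains the entries of modulus greater than $n^{-1/3}$ and $Y$ retains the others. Every row and column of $V$ has absolute sum at most $n^{1/3}$.

*Case 1: $\|V\|^2\ge0.9n$.* After at most $T$ pivots, Lemma 5(a),(b) give

$$\sum_{i,j}|V_{ij}|\,(|\bar W_{ij}|-\ell_{ij})\ge\langle V,\bar W\rangle-\frac{\pi^2n}{12}\ge\Big(0.9-\sqrt{12\varepsilon}-\frac{\pi^2}{12}\Big)n\ge0.07n.$$

Since $\sum|V_{ij}|\le n^{4/3}$, some pivot has gain at least $0.07n^{-1/3}$. Take $T$ such pivots in succession and apply Lemma 5(c). The total gain is at least a constant times $n^{2/3}$, which suffices.

*Case 2: $\|Y\|^2\ge0.1n$.* Draw $(i_t,j_t,s_t)$, $1\le t\le T$, independently and uniformly from $\{1,\dots,n\}^2\times\{\pm1\}$, and pivot whenever the position drawn is free. By Lemma 5(b), each draw has expected gain at least $-1/n$. Whether or not the draws produce pivots, form the Riesz products

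$$Z^{(t)}_{kl}=\prod_{u\le t}\big(1-\lambda s_uY_{kj_u}Y_{i_ul}\big).$$

These have mean one, and are positive because $\lambda n^{-2/3}<1$. A truncated multiple of $Z^{(t)}$ will serve as $\mu$. The superscript $t$ is dropped where possible.

*Step 1: $Z$ is well spread.* Let $a_k$ and $b_l$ be the squared norms of row $k$ and column $l$ of $Y$; both are at most one. The variable $\lambda sY_{kj}Y_{il}$ is symmetric, is bounded by one, and has variance at most $(\log n)/n$. Hence

$$\mathbb EZ_{kl}^2\le n^{\varepsilon},\qquad\mathbb EZ_{kl}^4\le n^{7\varepsilon}. \tag{7}$$

Similarly, since $|(Y^TY)_{ll'}|\le1$,

$$\mathbb EZ_{kl}Z_{kl'}=\Big(1+\frac{\log n}{n}a_k(Y^TY)_{ll'}\Big)^t\le n^{\varepsilon|(Y^TY)_{ll'}|}\le1+n^\varepsilon|(Y^TY)_{ll'}|.$$

The row and column sums of $V$ give $\|V\|_{\rm op}\le n^{1/3}$, so $\|Y^TY\|\le\|Y\|_{\rm op}\|Y\|\le2n^{5/6}$. The row averages $\rho_k=n^{-1}\sum_lZ_{kl}$ therefore satisfy

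$$\mathbb E(\rho_k-1)^2\le2n^{\varepsilon-1/6}. \tag{8}$$

The same holds for the column averages.

*Step 2: $Z$ locates large entries of $\bar W$.* Condition on the first $t<T$ draws, and let $m$ be the number of free rows. The next draw replaces $Z$ by $Z'=Z-\lambda sZ^{ij}$, where $Z^{ij}_{kl}=Z_{kl}Y_{kj}Y_{il}$. Note that $D^{ij}=0$ unless $(i,j)$ is free, and that $-s/(1+sw)=(w-s)/(1-w^2)$. Averaging over the next draw gives

$$\mathbb E_t\langle Z',W'\rangle=\Big(1-\frac{2m-1}{n^2}\Big)\langle Z,W\rangle+\frac1{n^2}\sum_{i,j}\frac{W_{ij}\langle Z,D^{ij}\rangle+\lambda\langle Z^{ij},D^{ij}\rangle}{1-W_{ij}^2}. \tag{9}$$

By Lemma 5(d), the terms containing $\langle Z,D^{ij}\rangle$ contribute at most $16r^2\|Z\|/n$ in modulus. In the terms containing $Z^{ij}$, replacing the denominator by one causes an error of at most

$$\frac{\lambda}{n^2}\sum_{i,j}W_{ij}^2\,r^2\,n^{-2/3}\|Z\|\le\lambda r^2n^{-5/3}\|Z\|.$$

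By (7), both errors have expectation $o(\lambda)r^2$. What remains is $\lambda/n^2$ times

$$\sum_{i,j}\langle Z^{ij},D^{ij}\rangle=\sum_{k,l}Z_{kl}(\alpha_k-W_{kl}Y_{kl})(\beta_l-W_{kl}Y_{kl}), \tag{10}$$

where $\alpha_k=\sum_jW_{kj}Y_{kj}$ and $\beta_l=\sum_iW_{il}Y_{il}$. Both bracketed factors have modulus at most $r$, so their product is at least

$$r^2a_kb_l-r|\alpha_k-ra_k|-r|\beta_l-rb_l|-2r^2n^{-1/3}.$$

Since $a_k=\sum_jX_{kj}Y_{kj}$, Lemma 5(a) gives $\sum_k(\alpha_k-ra_k)^2\le12\varepsilon nr^2$, and likewise for $\beta$. By (8), $\mathbb E\sum_k\rho_k^2\le2n$. Cauchy–Schwarz now shows the expectation of (10) is at least

$$r^2\big(\|Y\|^4-2\sqrt{24\varepsilon}\,n^2-2n^{5/3}\big)\ge0.009\,r^2n^2.$$

Put $\Psi_t=\langle Z^{(t)},\bar W^{(t)}\rangle$ and $\Phi=\max_{0\le t\le T}\mathbb E\sum_{k,l}Z^{(t)}_{kl}|\bar W^{(t)}_{kl}|$, so that $\mathbb E|\Psi_t|\le\Phi$. Integrating (9) against $dr/r$ yields

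$$\mathbb E\Psi_{t+1}-\mathbb E\Psi_t\ge\frac{\lambda}{250}-\frac{2\Phi}n.$$

Summing over $t$ gives $(2+2\varepsilon)\Phi\ge T\lambda/250$, so $\Phi\ge T\lambda/750$.

*Step 3: the large entries are matched.* Stop at a deterministic time attaining $\Phi$. Call $(k,l)$ *bad* if $Z_{kl}>n^{1/4}$, or if the average of $Z$ over row $k$ or over column $l$ exceeds two. By Markov's inequality and (8), this has probability at most $n^{-1/4}+4n^{\varepsilon-1/6}$. By (7) and Cauchy–Schwarz, $\mathbb E\sum_{\rm bad}Z_{kl}^2\le n^2$. Since $\|\bar W\|\le\sqrt n$, bad positions contribute at most $n^{3/2}=o(T\lambda)$ to $\Phi$.

Set $\mu_{kl}=0$ at bad positions and $\mu_{kl}=Z_{kl}/(2n^2)$ elsewhere. Then $\mu$ satisfies the hypotheses of Lemma 6, and $\mathbb E\sum\mu_{kl}|\bar W_{kl}|\ge\varepsilon\lambda/(2000n)$. Apply Lemma 6 and then Lemma 5(c). The expected gain of all the pivots together is at least

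$$-1+\frac{\varepsilon\lambda}{16000}-O(n^{3/8})-\log n-2.$$

Some outcome attains this value, proving the proposition. □

## 4. Random eigenbases and a construction which beats them

Throughout this section $U$ is Haar distributed on $\mathcal{SO}_n$. The gradient $\nabla f(U)$ is the skew-symmetric matrix satisfying $\frac{d}{dt}f(e^{t\Omega}U)|_{t=0}=\langle\nabla f(U),\Omega\rangle$ for skew-symmetric $\Omega$, and $\Delta$ is the corresponding Laplacian. Three known facts are required.

**F1.** For Lipschitz $f$ and $q\ge2$, $(\mathbb E|f-\mathbb Ef|^q)^{1/q}\le C\sqrt{q/n}\,(\mathbb E\|\nabla f\|^q)^{1/q}$ with $C$ absolute. This follows from the logarithmic Sobolev inequality on $\mathcal{SO}_n$ [14, Chapter 5] and the moment estimate of [15].

**F2.** $\mathbb Ep_k(U)\in\{0,1\}$ for every $k\ge1$. This is read from the eigenvalue densities in [14, Chapter 3].

**F3.** Let $R\in\mathcal{SO}_n$ be deterministic, with $n^{-1}\operatorname{tr}R^k$ convergent for every $k$. Then the expected normalised traces of words in $U^{\pm1},R^{\pm1}$ converge to those of a free pair $(u,\rho)$ in which $u$ is a Haar unitary [16]. (The result in [16] concerns the full orthogonal group, on which polynomials of degree less than $n$ have the same averages.)

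Write $f\prec a_n$ if $(\mathbb E|f|^q)^{1/q}=O(a_n)$ whenever $q=O(n\log n)$. Such bounds can be added and multiplied. They are preserved on taking the maximum of $e^{O(n\log n)}$ variables which satisfy them uniformly, as is seen by taking $q\ge n\log n$. This covers maxima over $\mathcal G_n$ and over $\mathcal G_n\times\mathcal G_n$. By F1,

$$\|\nabla f\|\prec a_n\quad\Longrightarrow\quad f-\mathbb Ef\prec a_n\sqrt{\log n}. \tag{11}$$

Since $\nabla p_k=\frac k2(U^{-k}-U^k)$, it follows from F2 that $p_k(U)\prec k\lambda$.

Let $F_K$ be the sum of the first $K$ terms of the series (2). Then $|F-F_n|\le1$ and

$$\nabla F_K=-\tfrac12L_K,\qquad L_K(V)=\sum_{k\le K}\frac{(-1)^{k-1}}k(V^k-V^{-k}).$$

The partial sums of $\sum_kk^{-1}\sin k\theta$ are uniformly bounded, so $\|L_K\|_{\rm op}=O(1)$.

**Lemma 7.** *Let $m$ be a positive integer with $K=m^2\le n$. Then, uniformly in $V\in\mathcal{SO}_n$,*

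$$\|L_n(V)-L_K(V)\|^2=O\Big(\frac1m\Big(n+\sum_{1\le k<m}|p_k(V)|\Big)\Big).$$

*In particular, $\|L_n(U)-L_K(U)\|\prec\sqrt{n/m}$ uniformly for $m\le\lceil\log^2n\rceil$.*

**Proof.** An eigenvalue $e^{i\theta}$ contributes $O(1)$ to the left side. By summation by parts, it contributes $O(m^{-2})$ if $\pi-|\theta|\ge1/m$. The Fejér kernel $\sum_{|k|<m}(1-|k|/m)e^{ik(\theta-\pi)}$ is non-negative, and is at least $m/2$ when $\pi-|\theta|<1/m$. Summing it over the spectrum shows there are at most $\frac2m(n+2\sum_{1\le k<m}|p_k(V)|)$ eigenvalues of the latter kind. □

### 4.1. The typical distance

**Proposition 8.** *Fix real $a,b$ and let $f=ap_1+b(F-p_1)$. Then, in $L^1$,*

$$\frac{1}{\sqrt2\lambda}\max_{Q\in\mathcal G_n}f(UQ)\to\sqrt{a^2+b^2(\zeta(3)-1)}.$$

**Proof.** With $F_n$ in place of $F$, the maximum is $O(\sqrt n)$-Lipschitz, so F1 shows it has bounded variance. It therefore suffices to find its mean. By Lemma 7, F2 and (11),

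$$\limsup_{n\to\infty}\lambda^{-1}\,\mathbb E\max_Q|(F-F_{m^2})(UQ)|=O(m^{-1/2}).$$

Hence it is enough to prove, for fixed coefficients $c_1,\dots,c_K$, that

$$\mathbb E\max_QG_Q=\big(\sqrt{2\xi(1)}+o(1)\big)\lambda,\qquad G_Q=\sum_kc_kp_k(UQ),\quad\xi(\tau)=\sum_kkc_k^2\tau^k. \tag{12}$$

*Step 1: an approximate covariance.* An orthonormal basis $\{E\}$ of the skew-symmetric matrices satisfies $\sum_EEAE=\frac12(A^T-(\operatorname{tr}A)I)$. Differentiating twice gives

$$\Delta p_k=-\frac{k(n-1)}2p_k+\frac k2\sum_{j=1}^{k-1}(p_{k-2j}-p_jp_{k-j}).$$

Put $\hat G_Q=\sum_k\frac{2c_k}{kn}p_k(UQ)$. Then $-\Delta\hat G_Q=G_Q+e_Q$ with $e_Q\prec\log n$. For $P,Q\in\mathcal G_n$, set $V=UP$, $R=P^TQ$ and $\tau_{PQ}=n^{-1}\operatorname{tr}R$. Then

$$\Gamma_{PQ}:=\langle\nabla\hat G_P,\nabla G_Q\rangle=\frac1n\sum_{k,l}lc_kc_l\big(\operatorname{tr}V^k(VR)^{-l}-\operatorname{tr}V^k(VR)^l\big).$$

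In the free limit F3, write each $\rho^{\pm1}$ in $u^k(u\rho)^{\pm l}$ as its trace $\tau$ plus a centred element. Every term containing a centred element is an alternating product of centred elements, so has trace zero. Thus $u^k(u\rho)^{-l}$ has trace $\delta_{kl}\tau^k$, while $u^k(u\rho)^l$ has trace zero.

Every sequence of matrices $R$ has a subsequence to which F3 applies, so $\mathbb E\Gamma_{PQ}-\xi(\tau_{PQ})\to0$ uniformly in $P,Q$. Moreover, $\Gamma_{PQ}$ is $O(n^{-1/2})$-Lipschitz. By (11),

$$\gamma_n:=\mathbb E\max_{P,Q}|\Gamma_{PQ}-\xi(\tau_{PQ})|\to0.$$

*Step 2: Gaussian comparison.* The matrix $(\tau_{PQ})$ is a Gram matrix, so $(\xi(\tau_{PQ}))$ is positive semidefinite. Let $(g_Q)$ be a centred Gaussian vector with this covariance, independent of $U$.

For $\beta>0$, the function $\psi(x)=\beta^{-1}\log\sum_Qe^{\beta x_Q}$ exceeds $\max_Qx_Q$ by at most $\beta^{-1}\log|\mathcal G_n|$. It satisfies $\sum|\partial_P\psi|=1$ and $\sum|\partial_P\partial_Q\psi|\le2\beta$. Integration by parts in $U$ and in $g$ gives

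$$\frac d{dt}\mathbb E\,\psi\big(\sqrt t\,G+\sqrt{1-t}\,g\big)=\frac12\,\mathbb E\sum_{P,Q}\big(\Gamma_{PQ}-\xi(\tau_{PQ})\big)\partial_P\partial_Q\psi-\frac1{2\sqrt t}\,\mathbb E\sum_Pe_P\,\partial_P\psi.$$

Therefore

$$\big|\mathbb E\max G_Q-\mathbb E\max g_Q\big|\le\beta^{-1}\log|\mathcal G_n|+\beta\gamma_n+O(\log n).$$

Since $\log|\mathcal G_n|\sim\lambda^2$, taking $\beta$ to be an arbitrarily large multiple of $\lambda$ shows the left side is $o(\lambda)$.

*Step 3: the Gaussian maximum.* The standard bound $\mathbb E\max g_Q\le\sqrt{2\xi(1)\log|\mathcal G_n|}$ gives one half of (12). For the other half, restrict to even permutation matrices. Then $\tau_{PQ}\in[0,1]$, so $\xi(\tau_{PQ})\le\xi(1)\tau_{PQ}$, with equality when $P=Q$. By Slepian's inequality,

$$\mathbb E\max g_Q\ge\sqrt{\xi(1)/n}\;\mathbb E\max_{Q\text{ even}}\langle N,Q\rangle,$$

where $N$ has independent standard normal entries. Choose the largest available entry in each of the first $n-2$ rows of $N$ in turn, and use the last two rows to fix the parity. The expected sum is $(1+o(1))n\sqrt{2\log n}$, as in [13]. This proves (12). □

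**Proof of Theorem 3.** The matrix $U=X^TY$ is Haar distributed. The first limit follows from (4) and Proposition 8 with $a=b=1$.

The matrix $Q^*$ maximises $p_1(UQ)$, so $p_1(UQ^*)/(\sqrt2\lambda)\to1$ by the case $a=1$, $b=0$. The cases $b=\pm1$ then give, for each $a>0$ and in probability,

$$\frac{|(F-p_1)(UQ^*)|}{\sqrt2\lambda}\le\sqrt{a^2+\zeta(3)-1}-a+o(1).$$

Letting $a\to\infty$ shows $F(UQ^*)/(\sqrt2\lambda)\to1$, and (4) gives the second limit. □

### 4.2. Eigenbases further apart than random ones

The term $k=1$ of $\zeta(3)$ is due to the few unusually large entries of $U$. Its contribution can be removed by a small rotation which has almost no effect on the other terms. By (4), the following result completes the proof of Theorem 2.

**Proposition 9.** *As $n\to\infty$, $\min_{X\in\mathcal{SO}_n}M(X)\le\big(\sqrt{2(\zeta(3)-1)}+o(1)\big)\lambda$.*

**Proof.** Let $\phi_h(x)=\operatorname{sign}(x)\max(|x|-h,0)$, applied entrywise to matrices. Fix $0<\eta<1$, put $h=\eta\lambda/n$, and define

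$$B=\phi_h(U),\qquad A=UB^T-BU^T,\qquad X=e^AU\in\mathcal{SO}_n,$$

$$H(U)=F_n(X)-F_n(U)+\operatorname{tr}B.$$

Replacing $U$ by $UQ$, with $Q\in\mathcal G_n$, replaces $B$ by $BQ$ and $X$ by $XQ$. Hence

$$F(XQ)=(F-p_1)(UQ)+\operatorname{tr}\big((U-B)Q\big)+H(UQ)+O(1). \tag{13}$$

Proposition 8 controls the maximum of the first term, and the second term is at most $nh=\eta\lambda$. As $\eta$ is arbitrary, it suffices to prove $\mathbb E\max_QH(UQ)\le O(\sqrt n)$.

*Step 1: the mean of $H$.* The law of $X$ is invariant under changing the signs of two columns. Each proper non-empty principal minor of $X$ thus has mean zero, and $\mathbb E\det(I+rX)=1+r^n$. Jensen's inequality gives $\mathbb EF(X)\le1$. Also $\mathbb E\operatorname{tr}B=0$, and $\mathbb EF_n(U)=O(1)$ by F2. So $\mathbb EH\le O(1)$. By (11), it remains to prove

$$\|\nabla H\|\prec\sqrt{n/\log n}. \tag{14}$$

*Step 2: preliminary bounds.* Put $\delta=\eta^2/64$, $m=\lceil\log^2n\rceil$ and $K=m^2$. Let $\Sigma$ be the set of positions with $|U_{ij}|>h$, and let $\Pi$ set the entries outside $\Sigma$ to zero.

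The spherical bounds $\mathbb EU_{ij}^4\le3/n^2$ and $\mathbb P(|U_{ij}|>x)\le2e^{-nx^2/2}$ give $\mathbb E\|\phi_{h/2}(U)\|^2\le3n^{1-4\delta}$. This norm is 1-Lipschitz in $U$, and it dominates both $\|B\|$ and $\frac h2|\Sigma|^{1/2}$. By (11),

$$\|B\|\prec n^{1/2-2\delta},\qquad|\Sigma|^{1/2}\prec n^{1-2\delta}. \tag{15}$$

For unit vectors $x,y$, the function $x^TBy$ is centred and 1-Lipschitz. Maximising over a net of size $e^{O(n)}$ gives

$$\|B\|_{\rm op}\prec\sqrt{\log n}. \tag{16}$$

For $k\ne0$, the matrix $\mathbb EU^k$ is a multiple of $I$, with entries at most $1/n$ by F2. The entries of $U^k$ are $|k|$-Lipschitz, so by F1 their fourth moments are $O(k^4/n^2)$. With $v=n^{-1/2+\delta}$, it follows that $\mathbb E\|\phi_v(U^k)\|^2=O(k^4n^{1-2\delta})$. By (11) and (15),

$$\|\Pi(U^k)\|\le v|\Sigma|^{1/2}+\|\phi_v(U^k)\|\prec k^2n^{1/2-\delta}.$$

Write $L=L_K(U)$. The constant term of $LU$ is $-I$. Thus $I+LU$ is a combination, with bounded coefficients, of the powers $U^k$ with $0<|k|\le K+1$, and

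$$\|\Pi(I+LU)\|\prec K^3n^{1/2-\delta}. \tag{17}$$

Finally, let $\kappa$ be the maximum of $\|L_n(V)-L\|$ over all $V\in\mathcal{SO}_n$ with $\|V-U\|\le2\|B\|$. Such $V$ satisfy $\|L_K(V)-L\|\le4K\|B\|$ and $|p_k(V)-p_k(U)|\le2k\sqrt n\|B\|$. Lemma 7 and (15) give

$$\kappa\prec\sqrt n/\log n. \tag{18}$$

*Step 3: the gradient of $H$.* Exclude the null set on which some $|U_{ij}|=h$. Differentiate in the direction $\dot U=\Omega U$, where $\Omega$ is skew-symmetric and $\|\Omega\|=1$. Then

$$\dot B=\Pi(\Omega U),\qquad\dot A=U\dot B^T-\dot BU^T+\Omega UB^T+BU^T\Omega,$$

so $\|\dot A\|\le2+2\|B\|_{\rm op}$. Put $X_s=e^{-sA}Xe^{sA}$. For $0\le s\le1$, $\|X_s-U\|\le\|A\|\le2\|B\|$. The formula for the derivative of the matrix exponential gives

$$\frac d{dt}F_n(X)=-\frac12\int_0^1\langle L_n(X_s),\dot A\rangle\,ds-\frac12\langle L_n(X_1),\Omega\rangle,$$

while $\frac d{dt}F_n(U)=-\frac12\langle L_n(U),\Omega\rangle$. On replacing each $L_n(\cdot)$ by $L$, the two terms $\langle L,\Omega\rangle$ cancel. Since $L$ is skew-symmetric and $\|L\|_{\rm op}=O(1)$,

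$$\begin{aligned}\dot H&=-\tfrac12\langle L,\dot A\rangle+\operatorname{tr}\dot B+O\big(\kappa(1+\|B\|_{\rm op})\big)\\&=\langle\Pi(I+LU),\Omega U\rangle+O\big(\|B\|+\kappa(1+\|B\|_{\rm op})\big).\end{aligned}$$

The bounds (15)–(18) now give (14). □

## 5. Conclusion

The distance underlying the centroid approach to joint diagonalisation has maximum $\pi\sqrt{n/6}-\Theta(\sqrt{\log n})$. For random eigenbases the second term was found exactly, with the $k$th power of the relative rotation contributing $k^{-3}$ to the constant $\zeta(3)$. A suitable choice of bases removes the contribution of the first power, but no choice removes the contributions of all the others.

The exact coefficient for the diameter remains open. The constant $c$ obtained in Section 3 is very small, and it has not been shown that the ratio in Theorem 2 converges. The natural candidate for its limit is $\sqrt{12(\zeta(3)-1)}/\pi$.
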